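\documentclass[twocolumn,amsmath,amssymb,aps,prl]{revtex4-1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\clip}{\operatorname{clip}}
\begin{document}
\title{Formation of Prescribed Group Structures through Noisy Indirect Reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask which structures of cooperation can emerge among $N\gg1$ well-mixed players who hold private opinions of finitely many bits.
Prescribe finitely many group sizes, the levels of cooperation between the groups, an accuracy, and error rates below one half (positive for assessment).
We construct a norm that, with high probability, forms this structure from every initial state in $O(N\log N)$ rounds and keeps it for exponentially many rounds.
Such norms can be made approximately stable against rare, fully informed mutants, to every accuracy, if and only if all groups earn the same nonnegative payoff.
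Hence any number of fully cooperative exclusive groups can be stable in this sense at every benefit-cost ratio above one, but only if their sizes are equal.
\end{abstract}
\maketitle

People often pay a cost to help someone who will never repay them.
Indirect reciprocity explains this by reputation: those who see the help think better of the helper and help him in turn~\cite{NS}.
Unless some institution keeps the reputations, each observer has to judge for himself, and his judgments contain errors.

Cooperation also has a structure.
People belong to groups and favor their own~\cite{Tajfel}.
Many reputation models of this phenomenon take the groups as given~\cite{Masuda,NM,KTP}.
Oishi, Shimada, and Ito~\cite{OSI} showed that private assessment can create them.
They classified the stationary states of 64 error-free binary norms into eight patterns.
Only the Kandori assessment rule gives more than one exclusive group.
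It gives two, whose sizes are inherited from the initial opinions, and the benefit-cost ratio required for stability diverges as the sizes become equal.
They suggested richer rules, more groups, and errors as the next questions.

Errors turned out to be a serious obstacle.
At a fixed rate of assessment error, the Kandori rule makes opinions random~\cite{US,FO}.
Bae, Shimada, and Baek obtained two equal groups under that rule, and a giant cluster with smaller ones under the judging rule, in the limit where the whole population relaxes between successive errors~\cite{BSB1,BSB2}.
A deterministic model with unbounded opinions generically gives at most two factions~\cite{Traag}, and groups also appear in simulations of other adaptive agents~\cite{Gray,Caticha}.
These works leave open which structures reputation can build when errors are frequent, and which of them can resist selfish behavior.

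Here we answer both questions, up to an arbitrarily small tolerance, for opinions of finitely many bits.
Every finite group structure is formed by a norm designed for it, from any initial state and without tags or communication.
Stability against fully informed mutants restricts the structure by a single condition on payoffs.

Let $N$ players repeat the donation game.
Each becomes a \emph{donor} at the times of his own Poisson process of rate one, so a unit of time contains about $N$ rounds.
The \emph{recipient} is drawn uniformly from all players, including the donor as in Ref.~\cite{BSB2}.
Cooperation costs the donor $c>0$ and gives the recipient $b>c$.
We write $\av{\cdot}_r$ for the average over players $r$.

The opinion of $i$ on $j$ is a string $\beta_{ij}(t)\in\{0,1\}^L$.
A \emph{norm} consists of an action rule and an assessment rule, common to all players and independent of $N$.
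The action rule maps $\beta_{dr}$ to the probability $\gamma_{dr}$ that donor $d$ intends to cooperate with recipient $r$.
The intended action is reversed with probability $\mu$.
Everybody observes the resulting action.
Each observer $i$ then independently picks one position of $\beta_{id}$, with fixed positive probabilities, and rewrites that bit.
The assessment rule gives the probability of writing $1$ as a function of the position, the action, $\beta_{ir}$, and $\beta_{id}$.
The written bit is flipped with probability $\epsilon$.
The case $L=1$ contains all the norms of Ref.~\cite{OSI}.

A \emph{structure} $(\alpha,P)$ consists of group sizes $\alpha_1,\dots,\alpha_K>0$ with sum one, and probabilities $P_{kl}\in[0,1]$ that a member of group $k$ intends to cooperate with a member of group $l$.
``With high probability'' means with probability tending to one as $N\to\infty$, uniformly over all initial opinion matrices.
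A norm \emph{forms the structure to accuracy $\delta$} if there are $C_1,C_2>0$ such that the following holds with high probability.
There are time-independent labels $k(i)$, the fraction of players with label $k$ is within $\delta$ of $\alpha_k$, and
\begin{equation}
\av{|\gamma_{ij}(t)-P_{k(i)k(j)}|}_{i,j}\le\delta
\label{form}
\end{equation}
at all times from $t_*=C_1\log N$ to $e^{N/C_2}$.

\medskip\noindent
\textbf{Theorem 1.}
\emph{Let $0\le\mu<1/2$ and $0<\epsilon<1/2$.
For every structure and every $\delta>0$, there is a norm that forms the structure to accuracy $\delta$.}
\medskip

The initial state may be one in which all opinions are identical.
It may also be drawn from a stationary distribution, so every structure occurs approximately as a stationary state.

The idea is as follows.
Each player stores a position in $[0,1]$ redundantly in all his opinions, and reveals it by how often he cooperates.
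He moves this position toward his own rank in the population.
Any crowd of players is then unstable, so the positions spread uniformly, and intervals of positions become the groups.
Several ingredients are borrowed.
The record of cooperation is an image score~\cite{NS}, and graded opinions are known to correct errors~\cite{Schmid}.
The opinions of one player compute like a population protocol~\cite{Angluin}, and recovery from every state is self-stabilization~\cite{Dijkstra}.
Rank-dependent drift~\cite{JM}, escape from unstable states by noise~\cite{Pemantle}, and statistical review of conduct~\cite{Radner} are also familiar.

We choose parameters in the order $\omega,\eta,\nu,n,\lambda,M$, with $n,M$ large integers and the others small.
Constants in $O(\omega)$, $O(\eta)$, and $O(\nu)$ depend only on earlier parameters and on $\alpha,P,\mu,\epsilon,b,c$.
The sign $\approx$ allows an error that can be made as small as we wish by the choice of $n,\lambda,M$.
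Constants $C$ may depend on all parameters, but not on $N$ or the initial state.
Let $\clip$ denote truncation to $[0,1]$.

Put $\bar\alpha_l=\alpha_l-3\omega$, and number the groups so that $\sum_l\bar\alpha_lP_{kl}$ is nondecreasing in $k$.
Let $s_0=0$, $s_k=\alpha_1+\dots+\alpha_k$, and $I_k=[s_{k-1}+\omega,s_k-\omega]$.
The trapezoid $\chi_k(a)=\clip(\operatorname{dist}(a,\mathbb R\setminus I_k)/\omega)$ has integral $\bar\alpha_k$.
Let $Q_l(a)$ equal $P_{kl}$ on $I_k$, interpolate linearly between these intervals, and be constant beyond them.
Define
\begin{gather*}
P_l(a)=(1-\omega)Q_l(a)+\omega\clip(a),\\
\rho(a)=\sum_l\bar\alpha_lP_l(a),\qquad \zeta_l(a)=P_l(a)\int\chi_l^2 .
\end{gather*}
On $[0,1]$ the function $\rho$ has slope at least $\omega/2$.
Its inverse, extended by the constants $0$ and $1$, is therefore Lipschitz.
Finally put
\begin{gather*}
H(x)=\clip\Big(\frac12+\frac{x}{2\eta}\Big),\quad \psi_j(a)=\clip(1-|na-j|),\\
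m=16\eta,\qquad h=48\eta,\qquad \theta=1-(K-1)h\ge\tfrac12 .
\end{gather*}

\begin{table}
\caption{The assessment rule. Each register has $M$ bits. The quantities $\pi_l,R,\sigma,\phi$ are computed from the observer's opinion on the recipient.}
\label{rule}
\begin{ruledtabular}
\begin{tabular}{lccc}
register&rate per bit&\multicolumn{2}{c}{probability of $1$}\\
&&after $C$&after $D$\\ \hline
record $X$&$1$&$1$&$0$\\
audit $Z^l$, $1\le l\le K$&$1$&$\pi_l$&$0$\\
census $Y^j$, $0\le j\le n$&$1/\lambda$&$\psi_j(R)$&$\psi_j(R)$\\
alarm $W$&$1/\lambda$&$\sigma$&$\sigma$\\
position $A$&$\lambda$&$\phi$&$\phi$
\end{tabular}
\end{ruledtabular}
\end{table}

An opinion consists of the registers in TABLE~\ref{rule}.
Bits are picked with probabilities proportional to the listed rates, and we rescale time by a constant so that these are the actual rates.
The \emph{value} of a bit $x$ is $(x-\epsilon)/(1-2\epsilon)$.
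In $X$ and $Z^l$ we further subtract $\mu$ and $\mu\bar\alpha_l$, respectively, and divide by $1-2\mu$.
The name of a register also denotes its \emph{reading}, the average value of its bits.
From one opinion a player computes $R=\rho^{-1}(X)$ and
\begin{align*}
\hat F(a)&=\clip\Big(\sum_j\max(Y^j,0)H(a-j/n)\Big),\\
\pi_l&=\int\chi_l\big(\hat F(R+v)\big)H'(v)\,dv,\\
\sigma&=\clip\Big(\frac{|X-\rho(R)|+\sum_l|Z^l-\zeta_l(R)|}{\omega}-1\Big),\\
\phi&=\theta\hat F(A)+h\sum_{1\le k<K}H(A-s_k).
\end{align*}
Thus $R$ is the apparent position of the other player, $\hat F$ converts positions to ranks, $\pi_l$ assigns him to a group, and $\sigma$ marks him as suspect.
The action rule is
\begin{equation}
\gamma=\Big(1-\frac{\nu\,\sigma}{\max(W,\nu)}\Big)\sum_lP_l(A)\,\pi_l .
\label{action}
\end{equation}
Suspects are refused help, but punishment is diluted when they are numerous.
All these functions are Lipschitz in the readings, with constants independent of $\lambda$ and $M$.

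The derivation of Theorem 1 has five steps.
For later use, all steps except the fourth allow up to $\nu N/2$ \emph{mutants}, who act arbitrarily although their opinions are still updated by the rule.

First, we separate the readings from their noise.
Consider a register of $\beta_{id}$ with rate $\Gamma$.
Let $e(t)$ be the expected value, given the past, of a bit written into it at time $t$.
Define its \emph{mean} $u$ by $\dot u=\Gamma(e-u)$ and $u(0)=1/2$.
For $X$ the input $e$ does not depend on the observer.
For $Y$, $W$, and $A$ it does not depend on the donor.
We can therefore denote the means by $x_d,z_{id},y_i,w_i,a_i$.
In particular,
\begin{equation}
\dot x_d=\av{\gamma_{dr}}_r-x_d,\qquad \dot a_i=\lambda(\av{\phi_{ir}}_r-a_i).
\label{means}
\end{equation}
We call $a_i$ the position of $i$.

Let $\xi_{ids}$ be the value of bit $s$ of $\beta_{id}$ minus the mean of its register.
Its drift is $-\Gamma_s\xi_{ids}$.
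Two bits of one observer never change together, so the product over a nonempty set $S$ of bits has drift $-\Gamma_S\prod_{s\in S}\xi_{ids}$, where $\Gamma_S=\sum_{s\in S}\Gamma_s\ge\lambda$.
Hence $\Xi_i^S=\av{\prod_{s\in S}\xi_{ids}}_d$ satisfies
\begin{equation}
d\Xi_i^S=-\Gamma_S\Xi_i^S\,dt+d\mathcal M_i^S,
\label{ou}
\end{equation}
where the martingale has jumps at most $C/N$ at total rate at most $CN$.
A martingale that starts at zero, with jumps at most $J$ and predictable quadratic variation at most $v$, ever exceeds $x$ in absolute value with probability at most $2\exp[-x^2/(2v+2Jx)]$~\cite{vdG}.
Applied to the exponentially weighted integral of $d\mathcal M_i^S$, this gives, for $x\le1$,
\begin{equation}
\Pr\Big(\sup_{[t,t+1]}|\Xi_i^S|>Ce^{-\lambda t}+x\Big)\le2e^{-Nx^2/C}.
\label{tail}
\end{equation}
By a union bound, with high probability all $|\Xi_i^S|$ are at most $1/M$ from a bounded time until $e^{N/C_2}$.
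Expanding a square then shows, for every observer $i$ and every register, that
\begin{equation}
\av{(\text{reading in }\beta_{id}-\text{its mean})^2}_d\le C_{\mu,\epsilon}/M,
\label{read}
\end{equation}
where $C_{\mu,\epsilon}$ depends only on the error rates.
We work on this event and within this time range.
We also discard transients whose length is independent of $N$.

Second, we show that players reveal their positions, however the positions are distributed.
Put $\hat a_r=\rho^{-1}(x_r)$ and
\begin{align*}
F(a)&=\av{H(a-\hat a_r)}_r,\\
p_l(r)&=\int\chi_l\big(F(\hat a_r+v)\big)H'(v)\,dv .
\end{align*}
Since $F$ increases from $0$ to $1$, we have the exact identity
\begin{equation}
\av{p_l(r)}_r=\int\chi_l(F(a))F'(a)\,da=\bar\alpha_l .
\label{uniform}
\end{equation}
The speeds of $x_r$ and $z_{ir}$ are bounded independently of $\lambda$, while $y_i$ and $w_i$ relax at rate $1/\lambda$.
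With (\ref{read}), this gives
\[
y_i^j\approx\av{\psi_j(\hat a_r)}_r,\qquad
w_i\approx\av{\sigma(x_r,z_{ir})}_r\approx\av{\sigma_{ir}}_r .
\]
So, for each $i$ and in absolute average over $r$, we have $\hat F_{ir}\approx F$ in the supremum norm and $\pi_{l,ir}\approx p_l(r)$.
The punishment term in (\ref{action}) has average at most $\nu$, up to an error of the same kind.
Every nonmutant $d$ therefore satisfies
\begin{equation}
\Big\langle\Big|\gamma_{dr}-\sum_lP_l(a_d)p_l(r)\Big|\Big\rangle_r\le2\nu .
\label{row}
\end{equation}
By (\ref{uniform}), his rate of cooperation is $\rho(a_d)+O(\nu)$.
Since $|\dot a_d|\le\lambda$, (\ref{means}) gives $x_d=\rho(a_d)+O(\nu)$ and $\hat a_d=a_d+O(\nu)$.
Thus $F(a)=\av{H(a-a_r)}_r+O(\nu)$.
For small $\nu$, every nonmutant $d$ and every player $i$ obey
\begin{equation}
|\hat a_d-a_d|\le\frac{\eta}{10},\qquad
\Big|\frac{\dot a_i}{\lambda}-V(a_i)\Big|\le\frac{\eta}{10},
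\label{flow}
\end{equation}
where the common velocity field is
\[
V(a)=-a+\theta\av{H(a-a_r)}_r+h\sum_{1\le k<K}H(a-s_k).
\]

Third, we show that crowds expand.
Fix a set $J$ of at least $mN$ players.
Let $a_-$ and $a_+$ be its extreme positions and $D=a_+-a_-$ its diameter.
Each $r\in J$ has $H(a_+-a_r)-H(a_--a_r)\ge\min(D,\eta)/(2\eta)$.
So, for almost all times,
\begin{equation}
\dot D\ge\lambda\big(4\min(D,\eta)-D-\eta/5\big).
\label{diam}
\end{equation}
The right side is at least $\lambda\eta/10$ when $\eta/10\le D\le3\eta$.
A diameter that reaches $\eta/10$ therefore reaches $3\eta$ in bounded time and never falls below $3\eta$ again.

Fourth, we show that noise breaks up every tighter crowd.
There are no mutants in this step.
Put $T_1=(10/\lambda)\log N$.
We claim that, with high probability, every set of at least $mN$ players has diameter at least $\eta/10$ at time $3T_1$.

The error in (\ref{flow}) is too large for this purpose, so we use an exact equation.
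Write $\phi$ as a multilinear polynomial in the values of the $A$ and $Y$ bits, and expand it around their means.
These means do not depend on the recipient, so
\begin{equation}
\frac{\dot a_i}{\lambda}=\Phi(a_i,y_i)-a_i+\sum_{S\ne\emptyset}\Phi_S(a_i,y_i)\,\Xi_i^S .
\label{exact}
\end{equation}
Here $\Phi$ and $\Phi_S$ are polynomials, and $\Phi(a,y)$ is the expectation of $\phi$ for independent bits with means $a$ and $y$.

Suppose that $J$ violates the claim.
By (\ref{diam}), its diameter is below $\eta/10$ throughout $[T_1,3T_1]$.
During this time every $i\in J$ satisfies
\begin{equation}
\partial_a\Phi(a,y_i)\ge2\quad\text{for }|a-a_i|\le\eta/10 .
\label{slope}
\end{equation}
Indeed, $\partial_a\Phi$ is the expected difference quotient of $\phi$ in $A$ when one $A$ bit is switched, and this quotient is never negative.
By (\ref{flow}), $y_i$ gives mass at least $m$, up to an arbitrarily small error, to the grid points within $\eta/4$ of $a_i$.
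For large $M$, with probability near one, $Y$ is close to $y_i$ and both values of $A$ are within $\eta/4$ of $a_i$.
For those grid points $H$ then has slope $1/(2\eta)$ and is at most $3/4$, so $\hat F$ is not truncated.
The quotient is at least $\theta m/(2\eta)\ge4$ up to a small error, which proves (\ref{slope}).

We next show that nearly all observers have nearly the same census.
Condition on the times, donors, and recipients of the rounds up to $3T_1$.
With high probability there are at most $CN\log N$ of them.
Fix any sequence of actions, and run the $X$ registers from zero with these actions.
The registers $X_{ir}$ are then independent over $(i,r)$, and their laws do not depend on $i$.
Call $i$ atypical if some $\av{\psi_j(R_{ir})}_r$ ever differs from its expectation by more than $N^{-2/5}$.
By Hoeffding's inequality this has probability at most $\exp(-N^{1/5})$ for large $N$, independently over $i$.
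More than $N^{9/10}$ observers are atypical with probability at most $2^N\exp(-N^{11/10})$.

This bound survives a union over all $2^{CN\log N}$ action sequences, so it applies to the sequence actually played.
With high probability every $X$ bit has been rewritten by time $T_1/2$, after which the true registers equal those run from zero.
Hence typical observers have $|y_i-y_j|\le CN^{-2/5}$ on $[T_1,3T_1]$.
By (\ref{tail}), we may also assume $|\Xi_i^S|\le N^{-2/5}$ there.
For typical $i,j\in J$, Eqs.~(\ref{exact}) and (\ref{slope}) give
\[
\frac{d}{dt}|a_i-a_j|\ge\lambda\big(|a_i-a_j|-C_3N^{-2/5}\big)
\]
with a constant $C_3$.
The difference is still bounded at time $3T_1$, so
\begin{equation}
|a_i-a_j|\le2C_3N^{-2/5}\quad\text{on }[T_1,2T_1].
\label{close}
\end{equation}
Call $i$ \emph{stuck} if (\ref{slope}) holds on $[T_1,2T_1]$ and at least $mN/2$ other players, his \emph{companions}, satisfy (\ref{close}).
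Outside an event of vanishing probability, failure of the claim makes at least $mN/2$ players stuck.
By Markov's inequality it suffices to prove that $\Pr(i\text{ is stuck})\to0$, uniformly in $i$ and the initial state.

Fix $i$ and an integer $q$, and put $\kappa=N^{-3/5}$.
Consider $q$ copies of the whole process.
In copy $p$, during $[T_1,2T_1]$, raise by $p\kappa$ the expected value of each $A$ bit that $i$ writes.
Both outcomes of a write have probability at least $\epsilon$ in the original process.
The relative entropy of each copy with respect to it is thus $O(\kappa^2N\log N)=o(1)$.
By Pinsker's inequality, the probability that $i$ is stuck changes by $o(1)$.
Here positions are still defined by (\ref{means}).
Let $\tilde a_i$ be the mean that includes the extra input $p\kappa$, so that $|\tilde a_i-a_i|\le q\kappa$.
With the bits centered at $\tilde a_i$, Eqs.~(\ref{ou}) and (\ref{tail}) still hold, and $\tilde a_i$ obeys (\ref{exact}) with $p\kappa$ added.

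Couple the copies by using the same rounds and bit positions, and by comparing all probabilities with the same uniform random numbers.
Take two copies, marked $+$ and $-$, where $+$ has the larger $p$.
Put $\Delta=\tilde a_i^+-\tilde a_i^-$.
Let $\tau$ be the first time after $T_1$ at which $i$ acts differently in the two copies, some $|\Xi_i^{S,\pm}|$ exceeds $N^{-2/5}$, $\Delta$ reaches $N^{-1/3}$, or the time reaches $2T_1$.

Before $\tau$ the copies differ only in the $A$ bits of observer $i$.
These bits stay ordered, because $\phi$ is nondecreasing in $A$.
Since $\av{A^\pm_{ir}}_r=\tilde a_i^\pm+O(N^{-2/5})$, at most a fraction $CN^{-1/3}$ of the opinions of $i$ differ.
He donates $O(\log N)$ times on average, so the first cause of stopping has probability $o(1)$.
So does the second, by (\ref{tail}).

Before $\tau$, a jump of $\Xi_i^{S,+}-\Xi_i^{S,-}$ is at most $C\Delta/N$ unless the rewritten opinion differs between the copies before or after the write.
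These exceptional jumps are at most $C/N$ and occur at rate at most $CN^{2/3}$.
The predictable quadratic variation thus grows at rate at most $CN^{-4/3}$.
By (\ref{ou}) and Doob's inequality on unit intervals, the supremum of the difference up to $\tau$ has second moment $O(N^{-4/3}\log N)=o(\kappa^2)$.
Also $\Delta N^{-2/5}=o(\kappa)$.
With high probability, the sums in (\ref{exact}) for the two copies therefore differ by at most $\kappa/2$ before $\tau$.

If $i$ is stuck in both copies, (\ref{slope}) now gives $\dot\Delta\ge\lambda(\Delta+\kappa/2)$ before $\tau$.
This forces $\tau<2T_1$ and $\Delta(\tau)=N^{-1/3}$.
Every other player has the same position in both copies at time $\tau$.
By (\ref{close}), the two sets of companions are disjoint.
So, with high probability, $i$ is stuck in at most $2/m$ of the $q$ copies.
Taking expectations gives $\Pr(i\text{ is stuck})\le2/(mq)+o(1)$.
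Since $q$ is arbitrary, the claim follows.

Fifth, we identify the groups.
By the claim and (\ref{diam}), from a bounded time after $3T_1$ every interval of length $2\eta$ contains fewer than $mN$ positions.
The $j$th smallest position $a_{(j)}$ then has $|\av{H(a_{(j)}-a_r)}_r-j/N|\le m$.
Hence $\dot a_{(j)}=\lambda(j/N-a_{(j)}+O(\eta))$ almost everywhere.
After another bounded time,
\begin{equation}
a_{(j)}=j/N+O(\eta),\qquad p_l(r)=\chi_l(\hat a_r)+O(\eta),
\label{sorted}
\end{equation}
where the second relation holds because $F(a)=\clip(a)+O(\eta)$.
Put $t_*=4T_1$, and give $i$ a label $k$ with $a_i(t_*)\in[s_{k-1},s_k]$.
The group sizes are $\alpha_k+O(\eta)$.

It remains to show that members are not gradually exchanged.
Fix a boundary $s=s_k$ with $1\le k<K$, and let $g(t)=V(s)$, which is continuous in time.
The term $hH(a-s)$ gives
\[
V(s-\eta)\le g-23\eta,\qquad V(s+\eta)\ge g+23\eta .
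\]
Suppose that $g(t_*)\ge0$.
While $g\le0$, nobody crosses $s-\eta$ upward, by (\ref{flow}).
The quantity $\av{H(s-a_r)}_r$ exceeds the fraction of players at or below $s-\eta$ by an amount in $[0,m]$.
So $g$ falls by at most $m$ during any excursion below zero, and $g\ge-16\eta$ at all later times.
Therefore nobody ever crosses $s+\eta$ downward.

The set of players above $s+\eta$ can thus only grow, while by (\ref{sorted}) its size stays $(1-s+O(\eta))N$.
So only $O(\eta)N$ players ever cross $s+\eta$.
If $g(t_*)<0$, the mirror argument applies to $s-\eta$.
At every time after $t_*$, all but $O(\omega)N$ players consequently have $\chi_{k(i)}(a_i)=1$.
Equations (\ref{row}), (\ref{flow}), and (\ref{sorted}) bound the left side of (\ref{form}) by $O(\omega)$.
Taking $\omega$ small proves Theorem 1.

So far we have asked only what a common norm can build.
We now ask when it pays to follow the norm.
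The expected payoff of $i$ per turn as donor is $(1-2\mu)\Pi_i+\mu(b-c)$, where
\[
\Pi_i=b\av{\gamma_{ji}}_j-c\av{\gamma_{ij}}_j ,
\]
so we call $\Pi_i$ his payoff.
The corresponding payoff of group $k$ is
\[
U_k=\sum_l\alpha_l\,(bP_{lk}-cP_{kl}).
\]

Let a prescribed set of at most $\delta'N$ players become mutants at time $t_*$.
A mutant may choose his row of $\gamma$ as any random function of the whole past, including the opinions of others.
This covers every change of action rule and of assessment rule.
His \emph{earnings} are his expected payoff averaged over $[t_*,t_*+T]$.
A norm is \emph{$\delta$-stable} if there are $\delta'>0$ and $T_0$ such that, for every $T\ge T_0$ and all large $N$, no mutant earns more than the population mean plus $\delta$, whatever the initial state.

\medskip\noindent
\textbf{Theorem 2.}
\emph{Let $0\le\mu<1/2$ and $0<\epsilon<1/2$.
A structure has, for every $\delta>0$, a $\delta$-stable norm that forms it to accuracy $\delta$ if and only if}
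\begin{equation}
U_1=\dots=U_K\ge0 .
\label{cond}
\end{equation}
\emph{In that case the norm can also be chosen with the following property.
A mutant who cooperates with each group $l$ with a fixed probability $g_l$, where $\max_l|g_l-P_{kl}|\ge\delta$ for every $k$, earns at most $\delta$.}
\medskip

Assume (\ref{cond}), and take the norm above with $\delta'=\nu/2$.
The fourth step concerned times before $t_*$, and the other steps allowed mutants, so all the estimates remain valid.
Events of vanishing probability do not matter, because payoffs are bounded.
Let $\bar z_d^l$ be the moving average, at rate one, of $\av{\gamma_{dr}\chi_l(a_r)}_r$.
By TABLE~\ref{rule} and (\ref{uniform}), the input of $z_{id}^l$ is $\approx\av{\gamma_{dr}p_l(r)}_r$.
Hence $z_{id}=\bar z_d+O(\eta)$ for all $i$ and $d$.
For a nonmutant, (\ref{row}) and (\ref{sorted}) give $\bar z_d^l=\zeta_l(a_d)+O(\eta)$, and so $\sigma(x_d,z_{id})=0$.
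It follows that $w_i\le\nu$, so punishment is not diluted.

Now let $d$ be a mutant.
The drift identity before (\ref{ou}) shows that $\mathbb E[\xi_{ids}\xi_{ids'}]$ decays exponentially for $s\ne s'$.
Each reading of $\beta_{id}$ therefore has mean square error at most $C_{\mu,\epsilon}/M$.
By (\ref{action}) and (\ref{sorted}), the help he receives is
\begin{equation}
\av{\gamma_{id}}_i=\big(1-\sigma(x_d,\bar z_d)\big)\sum_k\chi_k(\hat a_d)\int_0^1P_k(a)\,da
\label{benefit}
\end{equation}
up to an error of expected size $O(\eta)$.
The right side vanishes unless $\sigma<1$ and $\hat a_d\in I_k$ for some $k$.
In that case it is at most $\sum_l\alpha_lP_{lk}+O(\omega)$, and
\begin{equation}
x_d=\sum_l\alpha_lP_{kl}+O(\omega),\quad \bar z_d^l=\alpha_lP_{kl}+O(\omega).
\label{conform}
\end{equation}
In both cases, $b$ times the right side of (\ref{benefit}), minus $cx_d$, is at most $U_1+O(\omega)$.
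By (\ref{means}), the time averages of $x_d$ and $\av{\gamma_{dr}}_r$ differ by at most $1/T$.
The mutant thus earns at most $U_1+O(\omega)+c/T$, while the population mean is $U_1+O(\omega)$.
This proves $\delta$-stability for small $\omega$ and large $T_0$.

A mutant with fixed probabilities $g_l$ has $\bar z_d^l=\alpha_lg_l+O(\omega)$ after a bounded time.
If $\omega\ll\delta$ and $g$ is as in the theorem, (\ref{conform}) fails for every $k$.
The right side of (\ref{benefit}) then vanishes, which proves the last assertion.

Conversely, let any $\delta$-stable norm form the structure to accuracy $\delta<\min_k\alpha_k/2$.
In what follows, constants in $O(\delta)$ depend only on $\alpha,b,c$.
Without mutants, (\ref{form}) gives $\av{|\Pi_j(t)-U_{k(j)}|}_j=O(\delta)$ throughout $[t_*,t_*+T]$, with high probability.
Fix a group $k$ and a player $d$.
At time $t_*$, choose $j\ne d$ uniformly among the $\lfloor\alpha_kN/2\rfloor$ other players with the highest payoffs.
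The expected payoff of $j$ stays above $U_k-O(\delta)$ throughout the interval.

Compare this process with one in which $d$ is the only mutant and uses $\gamma_{dr}=\gamma_{jr}$.
Couple them by exchanging the future donor clocks of $d$ and $j$, together with all random numbers attached to their rounds.
Call $d$ and $j$ marked, and mark any donor who meets a marked recipient.
All opinions on unmarked players agree in the two processes.
The marked set is dominated by a linear birth process, so its expected size is bounded in $N$ for fixed $T$.
With high probability, then, the mutant meets only unmarked recipients and acts exactly as $j$ does in the first process.

Each observer therefore feeds the same inputs to his opinion on $d$ in the second process and to his opinion on $j$ in the first.
Represent an assessment error as a replacement of the written bit by a fair coin with probability $2\epsilon$.
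The two opinions become equal once $L$ consecutive writes cover all positions and are all replaced, and they then stay equal.
This fails to happen by time $t_*+t$ with probability at most $Ce^{-t/C}$.
The rates of cooperation of the two players differ by $o(1)$ in expectation.
So the mutant earns at least $U_k-O(\delta)-C/T-o(1)$.

Since few players are marked, the population mean is $\bar U+O(\delta)+o(1)$, where $\bar U=\sum_l\alpha_lU_l$.
Letting $N\to\infty$, then $T\to\infty$, and then $\delta\to0$ gives $U_k\le\bar U$ for every $k$.
Hence all $U_k$ are equal.
A single mutant who never intends to cooperate has nonnegative payoff, and by the same marking argument he changes the population mean by $o(1)$.
Thus $\bar U\ge0$, and Theorem 2 is proved.

Fully cooperative exclusive groups have $P_{kk}=1$ and $P_{kl}=0$ otherwise, so $U_k=(b-c)\alpha_k$.
They can form in any number and with any sizes.
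They can be stable exactly when the sizes are equal, and then for every $b/c>1$.
For $K\ge2$ and small $\delta$, unconditional cooperators and defectors earn strictly less than the residents.
Equal size is the case in which the threshold of Ref.~\cite{OSI} diverges.
The two results are consistent, because that threshold concerns one assessment rule and three alternative action rules.
Here observers can recognize a free rider, while a mutant can choose to join the larger group.

Condition (\ref{cond}) admits other structures as well.
Unequal exclusive groups satisfy it if cooperation inside each group is inversely proportional to its size.
So does a ring of equal groups in which each helps only the next.
A structure in which one group earns more than another can form, but it cannot be stable in our sense.

These are results on what is possible.
The norm is designed for the structure and the error rates, and its opinions are long, although their length does not grow with $N$.
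Stability holds up to $\delta$, and mutants who behave like members of a group are nearly neutral.
We have not shown strict evolutionary stability, or that evolution selects such norms.
It would be interesting to know how few bits suffice for a given structure.

In conclusion, noisy private reputations can build any finite group structure, to any accuracy and from any initial opinions.
The structures that can also be made approximately stable against fully informed mutants are those in which all groups earn the same nonnegative payoff.

\end{document}
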